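# EXACT ASYMPTOTICS FOR RESTRICTED RATIONAL APPROXIMATIONS TO THE EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive semi-definite matrices, the worst case error of the shift-and-invert Lanczos method for the matrix exponential is determined, up to a factor two, by the error of best uniform approximation to $\exp(-\lambda)$ on $[0,\infty)$ by functions $p(\lambda)/(1+\gamma\lambda)^j$. For a fixed shift $0<\gamma<1$, van den Eshof and Hochbruck bounded this scalar error by a quantity that decays exponentially in $\sqrt j$, and Xue and Zhang recently obtained the true exponential rate. We determine the scalar error itself, with a relative remainder that tends to zero, for numerators of degree at most $j$ or $j-1$. Our formula involves two explicit integrals. It holds uniformly for $j^{-2}\ll\gamma\ll j^2$, which is precisely the range of shifts in which the approximations converge. For every fixed $\gamma>0$ it yields a closed expression, including the leading constant and an oscillating factor. For numerators of degree at most $j$ we also prove the conjecture of van den Eshof and Hochbruck that the error has exactly $j$ local minima as a function of $\gamma$, and that these are the local maxima for the next degree.

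## 1. Introduction.

Exponential integrators for parabolic problems spend most of their time on vectors of the form

$$y(\tau)=\exp(-\tau A)v,\qquad \|v\|=1. \tag{1.1}$$

Here $A$ is assumed to be symmetric and positive semi-definite, and its norm may be arbitrarily large. Moret and Novati [12] and van den Eshof and Hochbruck [15] proposed to approximate (1.1) from a Krylov subspace of $(I+\gamma A)^{-1}$, where $\gamma>0$. The a priori analysis of this method leads to the numbers

$$E_j^k(\gamma)=\inf_{p\in\Pi_k}\ \sup_{\lambda\ge0}\left|\exp(-\lambda)-\frac{p(\lambda)}{(1+\gamma\lambda)^j}\right|,\qquad k\in\{j-1,j\}, \tag{1.2}$$

where $\Pi_k$ denotes the real polynomials of degree at most $k$.

Saff, Schönhage and Varga [14] showed that (1.2) decays geometrically for $\gamma=1/j$. Andersson [1] found the $j$th root asymptotics for shifts proportional to $1/j$. In the Lanczos method, however, the shift stays fixed while $j$ grows. For this situation Theorem 3.3 of [15] states that

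$$\limsup_{j\to\infty}\big(E_j^{j-1}(\gamma)\big)^{1/\sqrt j}\le\exp\Big(-\sqrt{2(1-\gamma)/\gamma}\Big),\qquad 0<\gamma<1. \tag{1.3}$$

Work on mapped Chebyshev series, see Boyd [3], points to the larger exponent $j^{2/3}$. The most precise results known to us are those of Xue and Zhang [16]. They give uniform asymptotics for the associated Chebyshev coefficients as long as $j\gamma$ stays above, and away from, the value $2/(3\sqrt3)$ at which two saddle points coalesce. From these they derive the exponential rate of $E_j^j(\gamma)$ for fixed $\gamma$, and its order up to constant factors for fixed $j\gamma>2/(3\sqrt3)$. The latter result is extended to sectors in [17]. These estimates do not identify the leading constant of the uniform error.

We close this gap. For every fixed $\gamma>0$ and $k\in\{j-1,j\}$ we prove that

$$E_j^k(\gamma)=\frac{\exp\big(\frac{2}{3\gamma}-\frac32\Lambda\big)}{\sqrt{12\pi\Lambda}}\Big(|\cos\psi|+\sqrt{3+\cos^2\psi}\Big)\big(1+\mathcal O(j^{-2/3})\big), \tag{1.4}$$

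where

$$\Lambda=(j^2/\gamma)^{1/3},\qquad \psi=\tfrac{3\sqrt3}{2}\Lambda-\tfrac\pi3 .$$

This is a special case of a two-sided estimate with explicit constants, which is asymptotically exact whenever $j^2\gamma\to\infty$ and $\gamma/j^2\to0$. In particular, the estimate covers the coalescence of the saddle points and the shifts below it. Outside this range the approximations do not converge. We also prove Conjecture 3.1 of [15], which describes the local extrema of $E_j^j(\gamma)$ for every $j\ge1$. We are not aware of an earlier proof.

Section 2 recalls how (1.2) controls the Lanczos method. The two-sided estimate, Theorem 3.5, is derived in Section 3 and evaluated in closed form in Section 4. Section 5 contains the proof of the conjecture.

Several of our tools are classical. Passing from the tail of a Chebyshev series to a function of constant modulus is the Carathéodory–Fejér method [7]. Interpolation at two saddle points is borrowed from the theory of uniform asymptotic expansions [5], and the boundary argument in Lemma 3.3 is that of Jack's lemma [8]. The saddle point calculation in Section 4 uses the same cubic as [1] and the same contour as [16]. The new step is to use a differential equation for the tail. It reduces the tail to a rational function with two poles, with a relative error bound that is uniform in the shift.

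## 2. Motivation.

Replacing $A$ by $\tau A$ and $\gamma$ by $\gamma/\tau$, we may take $\tau=1$. Let

$$f(t)=\exp\big((1-t^{-1})/\gamma\big)\quad\text{for } 0<t\le1,\qquad f(0)=0 .$$

Suppose that $m$ Lanczos steps for $(I+\gamma A)^{-1}$ and $v$, carried out exactly, produce the orthonormal basis $V_m$ and the tridiagonal matrix $T_m$. The shift-and-invert approximation is $y_m=V_mf(T_m)e_1$.

The substitution $t=(1+\gamma\lambda)^{-1}$ shows that $E_j^j(\gamma)$ is the distance from $f$ to $\Pi_j$ in $C[0,1]$. For $E_j^{j-1}(\gamma)$ the polynomials must in addition vanish at $t=0$. The following known fact explains the role of these numbers; compare [15, 16].

**LEMMA 2.1.** *With the supremum taken over all symmetric positive semi-definite matrices $A$ and all unit vectors $v$,*

$$E_{m-1}^{m-1}(\gamma)\le\sup_{A,v}\|y_m-\exp(-A)v\|\le2E_{m-1}^{m-1}(\gamma).$$

*Proof.* The upper bound is [15, Lemma 3.1]. For the lower bound, let $t_0<\dots<t_m$ be alternation points of the best approximation to $f$ from $\Pi_{m-1}$. Let $\mu_i$ be the weights of the divided difference on these points, scaled so that $\sum|\mu_i|=1$. Choose $(I+\gamma A)^{-1}=\operatorname{diag}(t_i)$ and $v_i=|\mu_i|^{1/2}$. Since $y_m=p((I+\gamma A)^{-1})v$ for some $p\in\Pi_{m-1}$, the Cauchy–Schwarz inequality gives

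$$\|y_m-\exp(-A)v\|\ge\Big|\sum\mu_i(f-p)(t_i)\Big|=\Big|\sum\mu_if(t_i)\Big|=E_{m-1}^{m-1}(\gamma).$$

If $t_0=0$, we use a small positive $t_0$ instead and pass to the limit. □

## 3. A priori error estimation.

Fix $j\ge1$ and $\gamma>0$. Let $a>1$ be the solution of $a^3-a=j\gamma$, and put

$$c=a^2-1,\qquad d=\frac ca,\qquad \varepsilon=\frac{\gamma}{d^2}=\frac{a^4}{j^2\gamma}. \tag{3.1}$$

We will use that $j\gamma=a^2d$, $d<a$ and $d^2<c$. From $\max\{1,(j\gamma)^{1/3}\}<a<1+(j\gamma)^{1/3}$ it follows that

$$\varepsilon_0\le\varepsilon\le16\,\varepsilon_0,\qquad \varepsilon_0=\max\big\{(j^2\gamma)^{-1},\,(\gamma/j^2)^{1/3}\big\}. \tag{3.2}$$

With $t=\cos^2(\theta/2)$ the function $f$ becomes $F(\theta)=\exp(-\gamma^{-1}\tan^2(\theta/2))$, and $\Pi_j$ becomes the space of cosine polynomials of degree at most $j$. Define

$$C=\frac1{2\pi}\int_0^\pi F(\theta)\cos j\theta\,d\theta,\qquad S=\frac1{2\pi}\int_0^\pi F(\theta)\tan\frac\theta2\,\sin j\theta\,d\theta,$$

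and

$$X=\frac{C-aS}{2d},\qquad Y=aC-S-X,\qquad M=|X|+\sqrt{Y^2+\frac{4c}{a^2}X^2}. \tag{3.3}$$

We will show that both errors in (1.2) equal $M(1+\mathcal O(\varepsilon))$.

### 3.1. Reduction to two poles.

We work with the variables $z=\exp(i\theta)$ and $s=(1-z)/(1+z)=i\omega$. The unit disc corresponds to the half-plane $\operatorname{Re}s>0$, and $z=-1$ to $s=\infty$.

For a function $h$ on the circle, $\|h\|$ is its maximum norm, $\hat h_k$ are its Fourier coefficients, and $h^+=\sum_{k\ge1}\hat h_kz^k$. We write $h_\theta$ for the derivative with respect to $\theta$ and $h'$ for the derivative with respect to $s$. Thus $|h_\theta|=\frac12(1+\omega^2)|h'|$.

The function

$$G=z^{-j}F=\exp(s^2/\gamma)\Big(\frac{1+s}{1-s}\Big)^j$$

is infinitely differentiable on the circle and has real Fourier coefficients. Its logarithmic derivative is

$$\chi(s)=\frac{2s}\gamma+\frac{2j}{1-s^2}=\frac{2(a-s)P(s)}{\gamma(1-s^2)},\qquad P(s)=s^2+as+c. \tag{3.4}$$

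Both zeros of $P$ lie in the open left half-plane.

Let $g$ be $G^+$ minus its value at $z=-1$. This function is analytic in the disc, is smooth up to the boundary, and vanishes at $s=\infty$. Since $z^jG^+=\sum_{k>j}\hat F_kz^k$,

$$F-2\operatorname{Re}(z^jg)\ \text{ is a cosine polynomial of degree at most } j. \tag{3.5}$$

We will compare $g$ with

$$g_0(s)=\frac{a(X+Y)s+2cX}{P(s)}.$$

For this we need the rational Bernstein–Szegő inequality, see [2]. We include its short proof.

**LEMMA 3.1.** *Let $\Theta$ be a Blaschke product of degree $N\ge1$. If $\delta$ is real on the circle and $\Theta\delta$ extends analytically to the closed disc, then*

$$\delta^2+\delta_\theta^2/|\Theta_\theta|^2\le\|\delta\|^2 .$$

*If $h$ and $\Theta\bar h$ both extend analytically to the closed disc, then $|h_\theta|\le|\Theta_\theta|\,\|h\|$.*

*Proof.* Write $\Theta=\exp(i\vartheta(\theta))$, so that $\vartheta_\theta=|\Theta_\theta|>0$, and suppose that $\|\delta\|<1$. By reflection, $\cos(\vartheta-\alpha)-\delta$ is a rational function of $z$ of degree at most $2N$, for each real $\alpha$. It changes sign on each of the $2N$ arcs between consecutive extrema of the cosine. It therefore has exactly one zero on each arc, and crosses zero in the same direction as the cosine.

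At a given point we can choose $\alpha$ so that $\cos(\vartheta-\alpha)=\delta$ there, with the cosine either increasing or decreasing. The two choices give $|\delta_\theta|\le|\Theta_\theta|\sqrt{1-\delta^2}$. Scaling proves the first claim. The second follows by taking $\delta=\operatorname{Re}(\exp(i\alpha)h)$ for all $\alpha$. □

**LEMMA 3.2.** *Let $B(s)=P(-s)/P(s)$ and $w=\sum_{k\ge1}k|(\widehat{g_0})_k|$. On the circle,*

$$|B_\theta|\le4j\varepsilon,\qquad |g_0-X|\le M,\qquad |g_0'|\le 8M/d,\qquad |(g_0)_\theta|\le4j\varepsilon M .$$

*Moreover, $w\le14.2\,j\varepsilon M$.*

*Proof.* The function $B$ is a Blaschke product of degree two. Since $a^2>c$,

$$|P(i\omega)|^2=(c-\omega^2)^2+a^2\omega^2\ge\tfrac14(c+\omega^2)^2 .$$

Hence

$$|B'|=\frac{2a(c+\omega^2)}{|P|^2}\le\frac{8a}{c+\omega^2}\le\frac8d,\qquad |B_\theta|\le4\max\{a,1/d\}\le\frac{4a^2}d=4j\varepsilon .$$

Next, $g_0-X=(aYs+X(c-s^2))/P$. The squared modulus of the numerator is

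$$X^2(c-\omega^2)^2+a^2\omega^2\big(Y^2+4cX^2/a^2\big)\le M^2|P|^2 .$$

Because $B\bar g_0$ extends analytically to the closed disc, Lemma 3.1 applies to $g_0-X$. It gives $|(g_0)_\theta|\le|B_\theta|M$, or equivalently $|g_0'|\le|B'|M$. This proves the first four bounds.

Put $b=4j\varepsilon$. Lemma 3.1 with $\Theta=B^2$ and $h=(g_0)_\theta$ yields $|(g_0)_{\theta\theta}|\le2|B_\theta|\,bM$. The mean of $|B_\theta|$ is $2$, so the mean of $|B_\theta|^2$ is at most $2b$. We now apply Carlson's inequality [4],

$$\Big(\sum_{k\ge1} x_k\Big)^4\le\pi^2\sum_{k\ge1} x_k^2\ \sum_{k\ge1} k^2x_k^2\qquad(x_k\ge0),$$

to $x_k=k|(\widehat{g_0})_k|$. By Parseval's identity, $w^4\le\pi^2\cdot2bM^2\cdot8b^3M^2$. Thus $w\le8\sqrt\pi\,j\varepsilon M$. □

**LEMMA 3.3.** *If $\varepsilon\le1$, then $u=g-g_0$ satisfies $\|u\|\le6\varepsilon M$.*

*Proof.* In the following integrals $\zeta=i\omega$, the variable $\omega$ runs through $\mathbb R$, and $\operatorname{Re}s>0$. The function $G-g$ extends analytically to the left half-plane, and both $g$ and $G-g$ are $\mathcal O(1/|s|)$ at infinity in their half-planes. Cauchy's formula and an integration by parts therefore give

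$$g(s)=\frac1{2\pi}\int\frac{G(\zeta)}{s-\zeta}\,d\omega,\qquad g'(s)=\frac1{2\pi}\int\frac{\chi(\zeta)G(\zeta)}{s-\zeta}\,d\omega . \tag{3.6}$$

The substitution $\omega=-\tan(\theta/2)$ shows that $\frac1{2\pi}\int G/(1-\zeta^2)\,d\omega=C$ and $\frac1{2\pi}\int\zeta G/(1-\zeta^2)\,d\omega=-S$. Consequently,

$$X=\frac1{4\pi d}\int\frac{1+a\zeta}{1-\zeta^2}\,G(\zeta)\,d\omega,\qquad X+Y=\frac1{2\pi}\int\frac{a+\zeta}{1-\zeta^2}\,G(\zeta)\,d\omega . \tag{3.7}$$

From $P(s)=a(s+a)-(1-s^2)$ we obtain the identity

$$P(s)(1-\zeta^2)-P(\zeta)(1-s^2)=a(s-\zeta)\big[(a+\zeta)s+1+a\zeta\big].$$

Together with (3.6) and (3.7) it gives

$$u(s)=\frac{1-s^2}{2\pi P(s)}\int\frac{P(\zeta)G(\zeta)}{(1-\zeta^2)(s-\zeta)}\,d\omega .$$

We multiply by $\chi(s)$ and use (3.4) and (3.6):

$$\chi(s)u(s)=\frac1{2\pi}\int\frac{(a-s)\chi(\zeta)G(\zeta)}{(a-\zeta)(s-\zeta)}\,d\omega=g'(s)-g'(a).$$

By continuity, the differential equation

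$$\chi u-u'=g_0'-g'(a) \tag{3.8}$$

holds on the imaginary axis.

Suppose that $u\not\equiv0$. Since $u$ vanishes at infinity, its maximum modulus over the closed right half-plane is attained at a finite point $s_*=i\omega$. There the tangential derivative of $\log|u|$ is zero and the inward derivative is nonpositive. Hence $u'(s_*)/u(s_*)$ is real and nonpositive. On the other hand, $\operatorname{Re}\chi(s_*)>0$. It follows that

$$\Big|\chi(s_*)-\frac{u'(s_*)}{u(s_*)}\Big|\ge|\chi(s_*)|\ge\frac2\gamma\max\Big\{|\omega|,\frac{j\gamma}{1+\omega^2}\Big\}\ge\frac{2d}\gamma .$$

For the last step, note that $|\omega|\le d$ implies $1+\omega^2\le a^2$.

The Schwarz–Pick lemma gives $|g'(a)|\le\|g-X\|/(2a)\le(M+\|u\|)/(2d)$. Evaluating (3.8) at $s_*$, we find

$$\|u\|\le\frac\gamma{2d}\Big(\frac{8M}d+\frac{M+\|u\|}{2d}\Big)=\frac\varepsilon4\big(17M+\|u\|\big).$$

For $\varepsilon\le1$ this implies $\|u\|\le\frac{17}3\varepsilon M$. □

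In particular, $M>0$ when $\varepsilon\le1$. Otherwise $g=0$, and $F$ would be a cosine polynomial by (3.5).

### 3.2. The error of best approximation.

The Carathéodory–Fejér problem for $g_0$ can be solved explicitly.

**LEMMA 3.4.** *Let $M>0$. There is a rational function $\phi$ with real coefficients such that $|\phi|=M/2$ on the circle, $\phi^+=g_0^+$, and the winding number of $\phi$ is at least one.*

*Proof.* If $X=0$, then $g_0=\frac Y2(1-B)$ and we take $\phi=-\frac Y2B$. Otherwise we may assume that $X>0$, after a change of sign. Put $R=M-X>|Y|$ and

$$\nu=\frac{a(R-Y)}{2X}>0,\qquad \phi(s)=\frac M2\,B(s)\,\frac{\nu+s}{\nu-s}.$$

This function has modulus $M/2$ and winding number $2-1=1$. Since $R^2-Y^2=4cX^2/a^2$, we have $a\nu(R+Y)=2cX$. A comparison of coefficients then shows that

$$\big(a(X+Y)s+2cX\big)(\nu-s)+aMs(\nu+s)=2X\nu P(s).$$

With $P(-s)=P(s)-2as$ we conclude that

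$$g_0-\phi=\frac{2X\nu-\frac M2(\nu+s)}{\nu-s}.$$

The right-hand side is analytic for $|z|\ge1$, including $z=\infty$. Hence $(g_0-\phi)^+=0$. □

We come to the main result.

**THEOREM 3.5.** *Let $j\ge1$ and $\gamma>0$, and let $\varepsilon$ and $M$ be given by (3.1) and (3.3). If $\varepsilon\le1$, then*

$$(1-20\varepsilon)\,M\le E_j^j(\gamma)\le E_j^{j-1}(\gamma)\le(1+300\varepsilon)\,M .$$

*Proof.* The middle inequality is trivial.

*Lower bound.* Let $r$ be a cosine polynomial of degree at most $j$, and let $\delta=2\operatorname{Re}(z^jg_0)-r$. Lemma 3.1 applies with $\Theta=z^jB$, for which $j\le|\Theta_\theta|\le j(1+4\varepsilon)$. Therefore

$$\Big|\delta+\frac{\delta_\theta}{ij}\Big|\le(1+4\varepsilon)\|\delta\| .$$

Consider

$$h=\frac{z^{-j}}2\Big(\delta+\frac{\delta_\theta}{ij}\Big)-\frac{(g_0)_\theta}{2ij}.$$

For $k\ge1$ we have $\hat\delta_{j+k}=(\widehat{g_0})_k$, and so

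$$\hat h_k=\Big(\frac12+\frac{j+k}{2j}-\frac k{2j}\Big)(\widehat{g_0})_k=(\widehat{g_0})_k .$$

Thus $\phi-h$ is analytic for $|z|\ge1$, including $z=\infty$. If $\|h\|<M/2$, then $\phi-h$ has no zero on the circle and has the same positive winding number as $\phi$. This contradicts the argument principle in the exterior of the disc. Hence, by Lemma 3.2,

$$M\le2\|h\|\le(1+4\varepsilon)\|\delta\|+4\varepsilon M,$$

which implies $\|\delta\|\ge(1-8\varepsilon)M$. By (3.5) and Lemma 3.3,

$$E_j^j(\gamma)\ge(1-8\varepsilon)M-2\|u\|\ge(1-20\varepsilon)M .$$

*Upper bound.* Let $\sigma$ be the Fejér operator that multiplies the $k$th Fourier coefficient by $\max\{0,1-|k|/(j+1)\}$. It does not increase the maximum norm.

To enforce the zero at $\theta=\pi$ we construct an auxiliary polynomial with a prescribed zero, in the spirit of [10]. With $\rho=j/(j+2)$ let

$$W_0=\frac{z+\rho}{1+\rho z}=\rho+(1-\rho^2)\sum_{k\ge1}(-\rho)^{k-1}z^k .$$

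Then $\sum k|(\widehat{W_0})_k|=(1+\rho)/(1-\rho)=j+1$, and so $\|W_0-\sigma W_0\|\le1$. Since $W_0=-1$ at $z=-1$, the value of $\sigma W_0$ at this point is nonpositive. Some convex combination $W$ of $1$ and $\sigma W_0$ therefore vanishes at $z=-1$. It is a real polynomial of degree at most $j$ with $\|W\|\le1$. All coefficients of $1-W$ are bounded in modulus by $1-\rho^2\le4/j$.

Now put $\phi_1=\overline W\,\sigma\phi$. This function has real Fourier coefficients and frequencies in $[-2j,j]$. It vanishes at $z=-1$, and $\|\phi_1\|\le M/2$. Let

$$\Delta=g_0^+-\phi_1^+=(\phi-\sigma\phi)^++\big((1-\overline W)\sigma\phi\big)^+ .$$

The moduli of the coefficients of the first term sum to at most $w/j$. In the second term, a power $z^k$ of $\sigma\phi$ contributes to at most $k$ positive frequencies if $k\ge1$, and to none otherwise. The corresponding sum is thus at most $4w/j$. Hence $\|\Delta\|\le5w/j$.

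Finally, let

$$\phi_2=\phi_1+\Delta-\Delta|_{z=-1}+u .$$

Then $\phi_2$ vanishes at $z=-1$. Moreover, $g-\phi_2$ has real coefficients and frequencies in $[-2j,0]$. By (3.5), the function $F-2\operatorname{Re}(z^j\phi_2)$ is a cosine polynomial of degree at most $j$, and it vanishes at $\theta=\pi$. Lemmas 3.2 and 3.3 give

$$E_j^{j-1}(\gamma)\le2\|\phi_2\|\le M+20w/j+12\varepsilon M\le(1+296\varepsilon)M .\qquad\square$$

By (3.2), the estimate is asymptotically exact for $j^{-2}\ll\gamma\ll j^2$. This range contains every convergent sequence of approximations.

**LEMMA 3.6.** *For a sequence of shifts $\gamma_j>0$, the errors $E_j^j(\gamma_j)$ and $E_j^{j-1}(\gamma_j)$ tend to zero if and only if $j^2\gamma_j\to\infty$ and $\gamma_j/j^2\to0$.*

*Proof.* Subtracting the value at $t=0$ from a best polynomial shows that $E_j^{j-1}\le2E_j^j$. It therefore suffices to consider $E_j^j$. We have $\|F_\theta\|\le\gamma^{-1/2}+\gamma^{1/2}$, so the conditions are sufficient by Jackson's theorem.

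Conversely, suppose that $E_j^j(\gamma_j)\to0$. The best polynomials $p_j$ are bounded by $2$ on $[0,1]$. Bernstein's growth estimate then bounds $|p_j(x/j^2)|$ and $|p_j(1-x/j^2)|$ by $2\exp(2|x|^{1/2})$ for complex $x$. Hence subsequences of these functions converge to entire functions that obey the same bound.

If $\gamma_j/j^2\to\beta\in(0,\infty]$ along a subsequence, the first limit equals $\exp(-1/(\beta x))$ for $x>0$ and $0$ at $x=0$. If $j^2\gamma_j\to\beta\in[0,\infty)$ along a subsequence, the second limit equals $\exp(-x/\beta)$ for $x>0$ and $1$ at $x=0$. None of these functions has an entire extension with the stated growth. □

## 4. Closed formulas.

The proof of Theorem 3.5 did not require the evaluation of any integral. When the zeros of $P$ are complex and well separated, Laplace's method turns $M$ into an elementary expression.

**THEOREM 4.1.** *For $j\gamma\ge1/2$ let*

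$$s_0=-\frac a2+i\sqrt{\frac{3a^2}4-1},\qquad Z=-\frac{G(s_0)}{s_0\sqrt{2\pi\chi'(s_0)}},$$

*with the principal square root. Then, for $k\in\{j-1,j\}$ and uniformly in this range as $\varepsilon\to0$,*

$$E_j^k(\gamma)=\Big(|\operatorname{Re}Z|+\sqrt{(\operatorname{Re}Z)^2+(3-4/a^2)|Z|^2}\Big)\big(1+\mathcal O(\varepsilon)\big). \tag{4.1}$$

*Proof.* Put $\kappa=1/a$ and $L=a^2/\gamma$. The assumption gives $\kappa\le0.85<\sqrt3/2$. Hence $1/d=\kappa/(1-\kappa^2)$ is bounded, and $1/L=(1-\kappa^2)^2\varepsilon\le\varepsilon$.

The integrands in (3.7) are analytic in the closed left half-plane and decay like a Gaussian in vertical strips. We move the contour to $\zeta=a\xi$ with $\xi=-\frac12+i\eta$. By conjugate symmetry,

$$X=\frac1\pi\operatorname{Re}\int_0^\infty\frac{(\kappa^2+\xi)\,G(a\xi)}{2(1-\kappa^2)(\kappa^2-\xi^2)}\,d\eta,\qquad X+Y=\frac1\pi\operatorname{Re}\int_0^\infty\frac{(1+\xi)\,G(a\xi)}{\kappa^2-\xi^2}\,d\eta . \tag{4.2}$$

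Here $G(a\xi)=(-1)^j\exp(L\Phi(\xi))$, where

$$\Phi(\xi)=\xi^2+\frac{1-\kappa^2}\kappa\log\frac{\xi+\kappa}{\xi-\kappa}.$$

For $\operatorname{Im}\xi>0$ this phase extends analytically to $\kappa=0$, with value $\xi^2+2/\xi$. We may therefore let $\kappa$ range over the compact interval $[0,0.85]$.

On the contour,

$$\operatorname{Re}\Phi=\frac14-\eta^2+\frac{1-\kappa^2}{2\kappa}\log\frac{(\frac12-\kappa)^2+\eta^2}{(\frac12+\kappa)^2+\eta^2}\le\frac14-\eta^2 .$$

The second derivative of this function with respect to $\eta^2$ is negative, also in the limit $\kappa=0$. By (3.4), $\Phi'$ vanishes at $\xi_0=s_0/a=-\frac12+i\eta_0$, where $\eta_0=(\frac34-\kappa^2)^{1/2}>0$. Thus $\eta_0$ is the unique maximizer of $\operatorname{Re}\Phi$ on $[0,\infty)$, and $\operatorname{Re}\Phi''(\xi_0)>0$.

The apparent pole at $\xi=-\kappa$ causes no difficulty, because

$$\Big|\frac{G(a\xi)}{\kappa^2-\xi^2}\Big|=\exp\big((L-1/d)\operatorname{Re}\Phi\big)\,\frac{|\exp(\xi^2/d)|}{|\xi-\kappa|^2}.$$

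Both integrands in (4.2) are therefore bounded by a constant times $\exp((L-1/d)\operatorname{Re}\Phi)$. By compactness, the contribution from outside a fixed small neighborhood of $\eta_0$ is exponentially small in $L$ relative to $|G(s_0)|$, uniformly in $\kappa$.

Inside this neighborhood the phase and the amplitudes are uniformly analytic, and $\operatorname{Re}\Phi''$ is bounded away from zero. Laplace's method [13] shows that an amplitude $q$ contributes

$$\frac1\pi\,G(s_0)\sqrt{\frac{2\pi}{L\Phi''(\xi_0)}}\,\big(q(\xi_0)+\mathcal O(1/L)\big)=-2\xi_0Z\,\big(q(\xi_0)+\mathcal O(\varepsilon)\big)$$

before the real part is taken. Here we used $L\Phi''(\xi_0)=a^2\chi'(s_0)$.

Since $\xi_0^2+\xi_0+1-\kappa^2=0$, the two amplitudes in (4.2) take the values $-1/(2\xi_0)$ and $1$ at $\xi_0$. It follows that

$$X=\operatorname{Re}Z+\mathcal O(\varepsilon|Z|),\qquad Y=2\eta_0\operatorname{Im}Z+\mathcal O(\varepsilon|Z|).$$

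We insert these expressions into (3.3), where $c/a^2=1-\kappa^2$, and use that $3-4\kappa^2$ is bounded away from zero. Theorem 3.5 then gives (4.1). □

The following theorem replaces (1.3).

**THEOREM 4.2.** *For every fixed $\gamma>0$, formula (1.4) holds for $k=j-1$ and for $k=j$ as $j\to\infty$. The constant in the remainder may depend on $\gamma$.*

*Proof.* Let $\varrho=(j\gamma)^{1/3}$, so that $\Lambda=\varrho^2/\gamma=j/\varrho$ and $\varepsilon=\mathcal O(j^{-2/3})$. From $a=\varrho(1+\mathcal O(\varrho^{-2}))$ we obtain $s_0=\varrho x$ with $x=\exp(2\pi i/3)+\mathcal O(\varrho^{-2})$. Expanding the logarithm at infinity gives

$$G(s_0)=(-1)^j\exp\Big(\Lambda\Big(x^2+\frac2x\Big)+\frac2{3\gamma x^3}+\mathcal O(j\varrho^{-5})\Big).$$

The function $x^2+2/x$ is stationary at $\exp(2\pi i/3)$, where its value is $-\frac32-\frac{3\sqrt3}2i$. Replacing $x$ by this point changes the exponent by $\mathcal O(\Lambda\varrho^{-4}+\varrho^{-2})=\mathcal O(j^{-2/3})$. Furthermore,

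$$\chi'(s_0)=\frac2\gamma+\frac{4js_0}{(1-s_0^2)^2}=\frac6\gamma\big(1+\mathcal O(\varrho^{-2})\big).$$

Altogether,

$$Z=(-1)^j\,\frac{\exp\big(\frac2{3\gamma}-\frac32\Lambda-i\psi\big)}{\sqrt{12\pi\Lambda}}\big(1+\mathcal O(j^{-2/3})\big).$$

The claim follows from (4.1), since $4/a^2=\mathcal O(j^{-2/3})$. □

The oscillating factor in (1.4) lies between $\sqrt3$ and $3$. Restoring $\tau$ and using Lemma 2.1, we see that for fixed $\gamma$ and $\tau$ the worst case error after $m$ Lanczos steps has the exact order

$$m^{-1/3}\exp\Big(-\tfrac32\,(\tau m^2/\gamma)^{1/3}\Big).$$

The constants in Theorem 3.5 are too large to certify the formulas at small degrees, but a comparison with computed values is instructive. For $(j,\gamma)=(10,\,0.119)$ and $(20,\,0.0682)$, the leading term in (4.1) is about $1.1\cdot10^{-5}$ and $1.1\cdot10^{-9}$. The Remez values in [15, Table 3.1] are $9.7\cdot10^{-6}$ and $1.1\cdot10^{-9}$.

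## 5. Dependence on the shift.

The term $|\cos\psi|$ in (1.4) suggests that the error has corners as a function of $\gamma$. In this section we describe its local extrema for every finite degree. Approximations with optimally placed real poles were studied in [9, 11], and an additional alternation point at the local minima was observed numerically in [15].

We abbreviate $E_j=E_j^j$, and primes now denote derivatives with respect to $t$. Let $p_j\in\Pi_j$ be the best approximation to $f$ on $[0,1]$, let $\delta_j=f-p_j$, and let $\ell_j$ be the coefficient of $t^j$ in $p_j$. Best approximations are unique and depend continuously on $f$. Hence $\ell_j$ is continuous in $\gamma$, and for $j\ge1$ it vanishes exactly when $E_j=E_{j-1}$. The argument rests on the two identities

$$\gamma t^2f'=f,\qquad \gamma\,\partial_\gamma f=t(1-t)f' . \tag{5.1}$$

**LEMMA 5.1.** *For every $\gamma>0$ we have $\ell_1\ne0$. If $k\ge2$ and $\ell_k=0$, then $\ell_{k-1}\ell_{k+1}<0$.*

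*Proof.* If $\ell_1=0$, then $\delta_1$ is strictly increasing and cannot alternate at three points.

Now let $\ell_k=0$, so that $p_k=p_{k-1}$. By (5.1),

$$Q:=\delta_k-\gamma t^2\delta_k'=\gamma t^2p_{k-1}'-p_{k-1}.$$

This is a polynomial in $\Pi_k$ whose coefficient of $t^k$ is $\gamma(k-1)\ell_{k-1}$. At every extremal point $t<1$ of $\delta_k$ we have $t^2\delta_k'(t)=0$, and thus $Q(t)=\delta_k(t)$.

Let $t_0<\dots<t_{k+1}$ be alternation points of $\delta_k$. Then $Q$ alternates strictly in sign on $t_0,\dots,t_k$. It follows that $Q$ has degree $k$ and that $\ell_{k-1}\delta_k(t_k)>0$.

If $\delta_k$ had $k+3$ alternation points, then $Q$ would have $k+1$ sign changes, which is impossible. Hence $E_{k+1}<E_k$. The polynomial $p_{k+1}-p_k=\delta_k-\delta_{k+1}$ therefore has the sign of $\delta_k$ at each of $t_0,\dots,t_{k+1}$. This gives $\ell_{k+1}\delta_k(t_{k+1})>0$. Since $\delta_k(t_k)\delta_k(t_{k+1})<0$, the claim follows. □

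**LEMMA 5.2.** *Let $j\ge1$. The function $E_j$ is continuous and has one-sided derivatives at every $\gamma>0$.*

*(i) If $\ell_j\ell_{j+1}\ne0$, both derivatives are nonzero and have the sign of $-\ell_j\ell_{j+1}$.*

*(ii) If $\ell_{j+1}=0$, the left derivative is negative and the right derivative is positive.*

*Proof.* By duality, $E_j=\max\mu(f)$, where $\mu$ ranges over the real measures on $[0,1]$ that annihilate $\Pi_j$ and have total variation at most one. This set is weak\* compact, and $\gamma\mapsto f$ is continuously differentiable with values in $C[0,1]$. By Danskin's theorem [6], the right derivative of $E_j$ is the maximum of $\mu(\partial_\gamma f)$ over all maximizing measures, and the left derivative is the minimum.

A maximizing measure satisfies $\mu(\delta_j)=\max|\delta_j|$. It is therefore carried by the extremal points of $\delta_j$, at which $t(1-t)\delta_j'=0$. With (5.1) we obtain

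$$\gamma\,\mu(\partial_\gamma f)=\mu\big(t(1-t)p_j'\big)=-j\,\ell_j\,\mu(t^{j+1}). \tag{5.2}$$

If $\ell_{j+1}\ne0$, then

$$\ell_{j+1}\,\mu(t^{j+1})=\mu(p_{j+1})=E_j-\mu(\delta_{j+1})\ge E_j-E_{j+1}>0 .$$

Together with (5.2) this proves (i).

If $\ell_{j+1}=0$, then $\ell_j\ne0$ by Lemma 5.1, and $\delta_j=\delta_{j+1}$ has $j+3$ alternation points. The divided differences on the first $j+2$ and on the last $j+2$ of these points give two maximizing measures, after normalization and a choice of sign. For each of them, $\mu(t^{j+1})$ has the sign of $\delta_j$ at the last point used. Hence (5.2) takes both signs, which proves (ii). □

The next theorem contains Conjecture 3.1 of [15].

**THEOREM 5.3.** *For every $j\ge1$, the function $E_j^j$ has exactly $j$ local minima $\gamma_{j,1}<\dots<\gamma_{j,j}$ in $(0,\infty)$. These are precisely the local maxima of $E_{j+1}^{j+1}$, and precisely the shifts for which $E_{j+1}^{j+1}=E_j^j$. Moreover,*

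$$\gamma_{j+1,k}<\gamma_{j,k}<\gamma_{j+1,k+1},\qquad k=1,\dots,j .$$

*Proof.* We first show that

$$E_j(\gamma)<\tfrac12\ \text{ for all }\gamma,\qquad E_j(\gamma)\to\tfrac12\ \text{ as }\gamma\to0\text{ or }\gamma\to\infty . \tag{5.3}$$

Since $\ell_1\ne0$, we have $E_j\le E_1<E_0=\frac12$. Thus $|p_j|\le\frac32$ on $[0,1]$, and Markov's inequality gives $|p_j'|\le3j^2$. Consequently,

$$2E_j\ge f(t_2)-f(t_1)-3j^2(t_2-t_1),\qquad 0\le t_1<t_2\le1 .$$

For $\gamma\to\infty$ we take $t_1=0$, and for $\gamma\to0$ we take $t_2=1$. In both cases $f(t_2)-f(t_1)\to1$. Letting $t_2-t_1\to0$ afterwards proves (5.3).

We now prove the following statement by induction.

$(H_j)$ The function $\ell_j$ has exactly $j-1$ zeros. At each of them, $\ell_{j-1}\ell_j$ changes from positive to negative as $\gamma$ increases.

Lemma 5.1 gives $(H_1)$. Assume $(H_j)$. Near a zero of $\ell_j$ we have $\ell_{j-1}\ell_{j+1}<0$, so $-\ell_j\ell_{j+1}$ has the sign of $\ell_{j-1}\ell_j$. By Lemma 5.2(i), $E_j$ has a strict local maximum at each such zero.

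The zeros of $\ell_j$ divide $(0,\infty)$ into $j$ open intervals. By the preceding paragraph and (5.3), $E_j$ attains its infimum over each interval at an interior point. Lemma 5.2 shows that $E_j$ has no local maximum inside an interval, and that its local minima there are strict and are exactly the zeros of $\ell_{j+1}$. Two such minima would be separated by a local maximum. Each interval therefore contains exactly one zero of $\ell_{j+1}$.

On either side of this zero, $\ell_j\ell_{j+1}$ has constant sign within the interval. Because $E_j$ has a minimum at the zero, Lemma 5.2(i) shows that this sign is positive on the left and negative on the right. By Lemma 5.1, $\ell_j$ and $\ell_{j+1}$ have no common zero. This proves $(H_{j+1})$.

Along the way we have shown, for every $j\ge1$, that the local maxima of $E_j$ are the zeros of $\ell_j$, that its local minima are the $j$ zeros of $\ell_{j+1}$, and that the two sets interlace. All assertions follow. □

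Lemma 5.1 also shows that $E_{j+2}^{j+2}(\gamma)<E_j^j(\gamma)$ for all $j$ and $\gamma$. The best uniform error can thus stagnate for one step, but never for two steps in a row. This agrees with the short plateaus reported in [15, Section 6.1].

## 6. Summary and outlook.

We have determined the restricted rational approximation errors $E_j^j(\gamma)$ and $E_j^{j-1}(\gamma)$ up to a factor $1+\mathcal O(\varepsilon)$, uniformly over the whole range of shifts in which they tend to zero. In general the answer is an algebraic expression in two integrals. For $j\gamma\ge1/2$ we evaluated it in closed form, and for a fixed shift this gives the asymptotic equality (1.4) in place of the bound (1.3). We have also proved the conjectured pattern of local minima and maxima of $E_j^j$ for every degree.

For the Lanczos method itself, these results determine the worst case error up to the factor two in Lemma 2.1. We have not found its exact constant. Individual matrices may allow much faster convergence, and our analysis does not cover inexact inner solves or nonsymmetric matrices. It would be interesting to know whether the reduction to two poles has a counterpart on sectors, where the coalescence of the saddle points is likewise excluded in [17].
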